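# Time-Domain Log-Sensitivity of the Tracking Error by Partial Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract—** O'Neil, Schirmer, Langbein, Weidner, and Jonckheere showed that the dominant eigenvalues of a linear system govern the long-time log-sensitivity of its error signal. We derive their three theorems and two corollaries from one short lemma: the Laplace transform of the error contains the resolvent once, and that of its parameter derivative contains it twice. Provided the dominant mode appears in the error with its full order, a simple real eigenvalue gives at most linear growth and a real Jordan block gives polynomial growth, whose exact degree we determine. A simple complex pair gives asymptotically periodic poles under an explicit nondegeneracy condition on the perturbation. Examples show that such conditions cannot be omitted.

## I. Introduction

The log-sensitivity of a quantity is its relative change per unit relative change of a parameter. In control it is usually computed for a transfer function. Motivated by quantum problems, where performance is measured at a read-out time, O'Neil *et al.* [1] computed it for the error signal itself. Their main result is that it grows linearly for a real semisimple dominant eigenvalue, has recurring spikes for a dominant complex pair, and grows polynomially for a dominant Jordan block.

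The proof in [1], the only one we know, starts from the integral formula for the derivative of the matrix exponential [2]. It evaluates every entry of that derivative and then sorts the terms by growth rate, separately in each case. The Jordan case needs an appendix in which four families of multiple sums are integrated. Other related work concerns normwise measures of the sensitivity of the matrix exponential [3] and of solutions of linear systems [4], rather than the signed ratio of two scalar signals considered here.

In this paper, we show that the entries need not be computed. In the Laplace domain, the parameter derivative is a product containing two resolvents. Pole orders add under multiplication and leading coefficients multiply, so one lemma covers every Jordan structure. The tools are classical: the sensitivity equation and its transform [5], [6], and the expansion of the resolvent at an eigenvalue [7]. The leading coefficient of that expansion is also standard in the study of exceptional points [8]. Our contribution is to reduce the results of [1] to these tools, and to find the exact degree in the Jordan case.

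We keep the theorem numbers of [1] and make two kinds of hypothesis explicit. First, the leading coefficient of the dominant mode in the error must be nonzero, as the proofs in [1] tacitly assume. Second, the divergence asserted in Theorems 2 and 3 of [1] fails for some perturbations, so a condition is unavoidable. Our condition for Theorem 3 is necessary and sufficient. Our condition for Theorem 2 is sufficient, and is also necessary for second-order systems.

In Section II, we fix the notation. In Section III, we prove the lemma and deduce the theorems. Sections IV and V apply them to a classical and a quantum system.

## II. Preliminaries

Following [1], let the closed-loop state matrix be $A(\xi)=A_0+(\xi-\xi_0)S$, with $A_0,S\in\mathbb R^{N\times N}$ and nominal parameter value $\xi_0\ne0$. The error is

$$e(t)=-k_0\,c\,e^{A(\xi)t}\beta ,\tag{1}$$

where $c$ is a real row vector, $\beta$ is a real column vector, and $k_0\neq0$. For step tracking with input vector $b$, one takes $\beta=A_0^{-1}b$ and $k_0=-(c\beta)^{-1}$. For the quantum systems of [1], $\beta$ is the initial Bloch vector. As in [1], $k_0$ and $\beta$ are held fixed when differentiating. The log-sensitivity is then

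$$s(\xi_0,t)=\frac{\xi}{e(t)}\frac{\partial e(t)}{\partial\xi}\bigg|_{\xi_0}=\xi_0\frac{\mathcal N(t)}{\mathcal D(t)},\tag{2}$$

where $\mathcal D(t)=ce^{A_0t}\beta$, assumed not identically zero, and $\mathcal N(t)=\partial_\xi\, ce^{A(\xi)t}\beta\,|_{\xi_0}$.

An eigenvalue of $A_0$ is *dominant* if its real part is maximal. Write $A_0=MJM^{-1}$ in Jordan form, with the dominant blocks first, and set

$$z=cM,\qquad w=M^{-1}\beta,\qquad \bar S=(\bar s_{mn})=M^{-1}SM .$$

We write $j$ for the imaginary unit, $p$ for the Laplace variable, $E_{mn}$ for the matrix units, and $\Phi(p)=(pI-J)^{-1}$.

A Jordan block $\lambda I+K$ of size $m$, with $K$ the upper shift, contributes to $\Phi$ the block

$$\big((p-\lambda)I-K\big)^{-1}=\sum_{k=1}^{m}\frac{K^{k-1}}{(p-\lambda)^{k}} .\tag{3}$$

Hence, if $d$ is the size of the largest block belonging to $\lambda$, the limit

$$L=\lim_{p\to\lambda}(p-\lambda)^d\,\Phi(p)\tag{4}$$

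exists. It has a one in the upper right corner of each $\lambda$-block of size $d$, and zeros elsewhere.

## III. Log-Sensitivity of the Error

**Lemma 1.** *There are polynomials $P_\lambda,Q_\lambda$, indexed by the distinct eigenvalues of $A_0$, such that*

$$\mathcal D(t)=\sum_\lambda P_\lambda(t)e^{\lambda t},\qquad \mathcal N(t)=\sum_\lambda Q_\lambda(t)e^{\lambda t}.\tag{5}$$

*With $d$ and $L$ as in (4), and dots denoting terms of lower degree,*

$$P_\lambda(t)=zLw\,\frac{t^{d-1}}{(d-1)!}+\cdots,\qquad Q_\lambda(t)=zL\bar SLw\,\frac{t^{2d-1}}{(2d-1)!}+\cdots .\tag{6}$$

*Proof.* The vector $x=e^{A(\xi)t}\beta$ is smooth in $(t,\xi)$ and solves $\dot x=A(\xi)x$, $x(0)=\beta$. Differentiating at $\xi_0$ gives $\dot x_\xi=A_0x_\xi+Sx$, $x_\xi(0)=0$. Taking Laplace transforms of this constant-coefficient system, we find that $\mathcal D=cx$ and $\mathcal N=cx_\xi$ have transforms

$$G(p)=z\Phi(p)w,\qquad H(p)=z\Phi(p)\bar S\Phi(p)w.\tag{7}$$

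Both are strictly proper rational functions with poles only at eigenvalues. By (4), $(p-\lambda)^dG\to zLw$ and $(p-\lambda)^{2d}H\to zL\bar SLw$ as $p\to\lambda$. Expand both in partial fractions, and use that $(p-\lambda)^{-m}$ is the transform of $t^{m-1}e^{\lambda t}/(m-1)!$. ∎

Let $\lambda_1$ be dominant. Dividing both sums in (5) by $e^{\lambda_1t}$ gives

$$s(\xi_0,t)=\xi_0\,\frac{\sum_{\lambda\text{ dominant}}Q_\lambda(t)e^{(\lambda-\lambda_1)t}+\mathcal N_r(t)}{\sum_{\lambda\text{ dominant}}P_\lambda(t)e^{(\lambda-\lambda_1)t}+\mathcal D_r(t)} .\tag{8}$$

Here $\mathcal N_r,\mathcal D_r=O(t^{2N}e^{-\delta t})$, where $\delta>0$ is the gap between $\operatorname{Re}\lambda_1$ and the next largest real part. The remainders vanish if every eigenvalue is dominant.

Suppose in particular that $\lambda_1$ is the only dominant eigenvalue, which forces it to be real, and that $P_{\lambda_1}\not\equiv0$. Then $|P_{\lambda_1}(t)|$ is eventually bounded below by a positive constant, so

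$$s(\xi_0,t)=\xi_0\frac{Q_{\lambda_1}(t)}{P_{\lambda_1}(t)}+\text{an exponentially small term}.\tag{9}$$

The main results follow by inserting the appropriate $L$.

**Theorem 1.** *Let $\lambda_1$ be the only dominant eigenvalue, let it be simple, and let $z_1w_1\ne0$. Then $s(\xi_0,t)=\xi_0\bar s_{11}t+R(t)$, where $R(t)$ has a finite limit as $t\to\infty$. In particular, $s$ diverges linearly if $\bar s_{11}\neq0$.*

*Proof.* Here $d=1$ and $L=E_{11}$, so $P_{\lambda_1}=z_1w_1$ and $Q_{\lambda_1}=z_1\bar s_{11}w_1t+\text{const}$. Apply (9). ∎

**Corollary 1.** *Let $\lambda_1$ be the only dominant eigenvalue, with algebraic and geometric multiplicity $\ell$. Put $a_0=\sum_{m,n\le\ell}z_m\bar s_{mn}w_n$ and $b_0=\sum_{m\le\ell}z_mw_m$. If $b_0\ne0$, then $s(\xi_0,t)=\xi_0(a_0/b_0)t+R(t)$, where $R(t)$ has a finite limit.*

*Proof.* Now $d=1$ and $L=E_{11}+\dots+E_{\ell\ell}$, so $P_{\lambda_1}=b_0$ and $Q_{\lambda_1}=a_0t+\text{const}$. Apply (9). ∎

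**Remark 1.** The condition $z_1w_1\ne0$ says that the dominant mode is excited by $\beta$ and visible through $c$. It cannot be dropped. For $A_0=\operatorname{diag}(-1,-2)$, $S=E_{21}$, $c=[0\;\,1]$, and $\beta=[1\;\,1]^T$, we have $\bar s_{11}=0$ but $s=\xi_0(e^t-1)$.

We turn to oscillatory modes.

**Theorem 2.** *Let the dominant eigenvalues be a simple pair $\lambda_{1,2}=-\sigma\pm j\omega$, $\omega>0$, and let $a=z_1w_1\ne0$. Then*

$$s(\xi_0,t)=\xi_0\frac{tf(t)+g(t)+\mathcal N_r(t)}{h(t)+\mathcal D_r(t)},\tag{10}$$

*where $f,g,h$ are complex-valued with period $\pi/\omega$, and $\mathcal N_r,\mathcal D_r$ decay as in (8), with $-\delta=\sigma+\operatorname{Re}\lambda_3$.*

*Let $\kappa=a^{-1}\operatorname{Res}_{\lambda_1}H$ and $\tau_n=(\pi/2-\arg a+n\pi)/\omega$. Suppose that $\bar s_{11}$ and $\kappa$ are not both real. Then, for every large $n$, there is a time within $\tau_n^{-2}$ of $\tau_n$ at which $s$ tends to $+\infty$ from one side and to $-\infty$ from the other. In particular, $s$ has no limit, finite or infinite, as $t\to\infty$.*

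*Proof.* Lemma 1 gives $P_{\lambda_1}=a$ and $Q_{\lambda_1}=a(\bar s_{11}t+\kappa)$. Since $\mathcal D$ and $\mathcal N$ are real, the polynomials at $\lambda_2$ are the conjugates of these. As $e^{(\lambda_2-\lambda_1)t}=e^{-2j\omega t}$ has period $\pi/\omega$, (8) is (10).

Write $\bar s_{11}t+\kappa=u(t)+jv(t)$ with $u,v$ real, and put $\theta=\omega t+\arg a$. Up to exponentially small terms,

$$\frac{e^{\sigma t}\mathcal D}{2|a|}=\cos\theta,\qquad \frac{e^{\sigma t}\mathcal N}{2|a|}=u\cos\theta-v\sin\theta.\tag{11}$$

The $\tau_n$ are the zeros of $\cos\theta$. Let $I_n$ be the interval $|t-\tau_n|\le\tau_n^{-2}$, with $n$ large. At its two endpoints, $\cos\theta$ takes the opposite values $\pm\sin(\omega\tau_n^{-2})$, which outweigh the remainder. The analytic function $\mathcal D$ therefore changes sign at some zero in $I_n$.

On $I_n$ we have $u\cos\theta=O(1/\tau_n)$ and $|\sin\theta|\to1$. Also, $|v|$ stays above a positive constant, because $v$ is a nonzero affine function. Hence $\mathcal N$ has no zero in $I_n$, and the claim follows from (2). ∎

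**Corollary 2.** *If the dominant eigenvalues are semisimple and their imaginary parts are integer multiples of $\omega_0>0$, then (10) holds with $f,g,h$ of period $2\pi/\omega_0$. If moreover $h(\tau)=0\ne f(\tau)$, then $|s(\xi_0,\tau+2\pi n/\omega_0)|\to\infty$, the value $\infty$ being allowed. Without the commensurability assumption, (10) holds with quasi-periodic $f,g,h$.*

*Proof.* In (8), each $P_\lambda$ is constant, each $Q_\lambda$ is affine, and each $\lambda-\lambda_1$ is imaginary. In the commensurate case, the exponentials have period $2\pi/\omega_0$. Along the stated sequence, the numerator grows linearly and the denominator tends to zero. ∎

**Remark 2.** The spikes in Theorem 2 require some condition on $S$, since $S=I$ gives $s=\xi_0t$ for every $A_0$. In general, (11) gives

$$s=\xi_0(u-v\tan\theta)+o(1)$$

outside the intervals $I_n$. When $N=2$, this holds everywhere with no remainder. Thus the condition $v\not\equiv0$ says precisely that the dominant pair itself produces spikes, and for $N=2$ it is necessary as well as sufficient.

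The defective case needs no additional calculation.

**Theorem 3.** *Let $\lambda_1$ be the only dominant eigenvalue, with algebraic multiplicity $\ell$ and geometric multiplicity one, and let $z_1w_\ell\ne0$. Then $s(\xi_0,t)=F(t)+O(1/t)$, where $F$ is a polynomial of the form*

$$F(t)=\xi_0\,\bar s_{\ell1}\frac{(\ell-1)!}{(2\ell-1)!}\,t^\ell+\text{terms of lower degree}.\tag{12}$$

*In particular, $s$ diverges as a polynomial of degree $\ell$ if $\bar s_{\ell1}\neq0$.*

*Proof.* Here $d=\ell$ and $L=E_{1\ell}$, so $zLw=z_1w_\ell$ and $zL\bar SLw=z_1\bar s_{\ell1}w_\ell$. Let $F$ be the quotient in the polynomial division of $\xi_0Q_{\lambda_1}$ by $P_{\lambda_1}$. Apply (6) and (9). ∎

**Remark 3.** In [1], the polynomial is formed by dividing by the leading monomial of $P_{\lambda_1}$ alone. This changes the ratio by a factor $1+O(1/t)$, so it gives the same leading behavior whenever $s$ diverges. Full division is needed for an additive remainder that tends to zero, as Section IV-C shows. We also do not need the restriction, made in the appendix of [1], that the perturbation leave the multiple eigenvalue unsplit.

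This completes the proof of the results of [1]. The next theorem sharpens Theorem 3 by settling the case $\bar s_{\ell1}=0$. It uses the subdiagonal sums

$$\gamma_k=\sum_{m=1}^{\ell-k+1}\bar s_{m+k-1,\,m},\qquad k=1,\dots,\ell .$$

These are familiar from eigenvalue perturbation theory [9], where the corner entry $\gamma_\ell=\bar s_{\ell1}$ governs the generic splitting of a Jordan block [10].

**Theorem 4.** *Under the hypotheses of Theorem 3, $s$ has a finite limit if all $\gamma_k$ vanish. Otherwise, with $k$ the largest index for which $\gamma_k\ne0$,*

$$s(\xi_0,t)\sim\xi_0\gamma_k\frac{(\ell-1)!}{(\ell+k-1)!}\,t^k .\tag{13}$$

*Proof.* By Cramer's rule, $c(pI-A(\xi))^{-1}\beta=q/\chi$, where $q$ and $\chi=\det(pI-A(\xi))$ are polynomials in $(p,\xi)$. By (7), the value and the $\xi$-derivative of this ratio at $\xi_0$ are $G$ and $H$. Jacobi's formula gives $\partial_\xi\chi/\chi=-\operatorname{tr}(\bar S\Phi)$ at $\xi_0$, so

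$$H=\frac{\partial_\xi q}{\chi}+G\operatorname{tr}(\bar S\Phi).$$

At $\lambda_1$, the first term has a pole of order at most $\ell$, and $G\sim z_1w_\ell(p-\lambda_1)^{-\ell}$. By (3), the trace has principal part $\sum_i\gamma_i(p-\lambda_1)^{-i}$. If all $\gamma_i$ vanish, then $\deg Q_{\lambda_1}\le\ell-1=\deg P_{\lambda_1}$. Otherwise $Q_{\lambda_1}$ has leading term $z_1w_\ell\gamma_k\,t^{\ell+k-1}/(\ell+k-1)!$. Apply (9). ∎

**Remark 4.** The proofs use neither the sign of $\operatorname{Re}\lambda_1$ nor the Jordan structure of the nondominant eigenvalues. They therefore include the extensions in Remarks 1 and 3 of [1]. Any eigenvalue with $P_\lambda=Q_\lambda=0$ may also be discarded before dominance is determined. By (7), this applies to a simple eigenvalue $\lambda_m$ if the $m$-th row and column of $\bar S$ vanish and $z_mw_m=0$. Without the last condition, the eigenvalue still contributes to $\mathcal D$.

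## IV. Classical Example – Spring-Mass System

Consider the spring-mass system of [1], with uncertain spring constant of nominal value $\xi_0=4$. Under state feedback,

$$A(\xi)=\begin{bmatrix}0&1\\-\alpha_0-(\xi-\xi_0)&-\alpha_1\end{bmatrix},\qquad c=\begin{bmatrix}1&0\end{bmatrix},$$

and $\beta$ is a real multiple of $c^T$. After removing this common factor,

$$G=\frac{p+\alpha_1}{p^2+\alpha_1p+\alpha_0},\qquad H=-\frac{p+\alpha_1}{(p^2+\alpha_1p+\alpha_0)^2}.$$

### A. Real Dominant Eigenvalue

For eigenvalues $-2$ and $-5$, the principal parts at $-2$ give $P_{-2}=\frac53$ and $Q_{-2}=-\frac59t+\frac7{27}$. Hence $s=-\frac43t+\frac{28}{45}+o(1)$, in agreement with the slope reported in [1].

### B. Complex Dominant Eigenvalue Pair

For eigenvalues $-1\pm j\omega$ with $\omega=\pi/5$, we obtain $a=(1+j\omega)/(2j\omega)$ and $\bar s_{11}=j/(2\omega)$. The latter is not real, so Theorem 2 applies. The spike times are $\tau_n=(\pi-\arctan\omega)/\omega+5n\approx4.107+5n$, as observed in [1].

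### C. Repeated Dominant Eigenvalue

For a double eigenvalue $-\sigma<0$, we have $P_{-\sigma}=1+\sigma t$ and $Q_{-\sigma}=-t^2/2-\sigma t^3/6$. Therefore

$$s=-\frac{\xi_0}{6}\left(t^2+\frac{2t}{\sigma}-\frac{2}{\sigma^2}\right)+O(1/t),$$

with the factor $1!/3!$ predicted by (12). Dividing by $\sigma t$ alone would give $3t/\sigma$ in place of $2t/\sigma$.

## V. Closed Quantum System Example – Perfect State Transfer

For the two-spin chain of [1] with coupling $\xi$, the transfer error is $(1+\cos2\xi t)/2$. The Bloch matrix is diagonalizable, with eigenvalues $0,0,\pm j\omega_0$, where $\omega_0=2\xi_0$. Taking $\lambda_1=0$, formula (10) holds with $f=-\sin\omega_0t$, $g=0$, $h=(1+\cos\omega_0t)/2$, and no remainders. Thus

$$s(\xi_0,t)=-\omega_0t\tan(\omega_0t/2).$$

The poles are the times of perfect transfer. Their spacing is $2\pi/\omega_0$, so the period in Corollary 2 cannot in general be halved.

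## VI. Discussion and Conclusions

The three regimes found in [1] have a common cause. Differentiation with respect to the parameter inserts a second resolvent, which raises a pole of order $d$ to order at most $2d$. The log-sensitivity compares the two resulting modes. In the nondegenerate real case, it therefore grows as $t^{(2d-1)-(d-1)}=t^d$. In the complex case, the denominator also oscillates through zero.

Our estimates concern a fixed matrix $A_0$ and are not uniform as eigenvalues merge. The transition from a complex pair to a repeated real eigenvalue, raised as a question in [1], is not settled here. Formula (7) remains valid throughout that transition and is a natural starting point for a uniform analysis.
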